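# Optimal Bounds for Testing Independence with a Prediction of Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aliakbarpour, Azizi and Stevens showed that testing independence with an untrusted prediction can require $\Omega(\sqrt N/\epsilon^2)$ samples on a domain of size $N$. Their hard prediction is a product distribution. We determine how far the bound can be improved when the prediction instead claims dependence. We allow the prediction to be any convex set of distributions that is $\gamma$-far from independence, and we prove matching upper and lower bounds for every domain shape. The sample complexity is $\Theta(\log(2+m\gamma^2)/\gamma^2)$ on $[n]\times[m]$ with $n\ge m$, and $\Theta(1/\gamma^2+\sqrt d/\gamma)$ on $\{0,1\}^d$. Thus an exponential saving is possible, but the $O(1/\gamma^2)$ bound known for identity testing is not. An explicit example shows that the logarithm is needed even when the prediction is an exactly correct histogram.

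## 1 Introduction

Testing whether discrete random variables are independent is expensive. On a domain $[n_1]\times\dots\times[n_d]$ of size $N$, it takes $\Omega(\sqrt N/\epsilon^2)$ samples to tell product distributions from those that are $\epsilon$-far from them [ADK15, DK16].

Aliakbarpour, Azizi and Stevens [AAS26] asked how much an untrusted prediction $\hat p$ can save. If its claimed total variation error is $\alpha$, and $n_1$ is the largest alphabet size, their answer is
$$\Theta\left(\frac{\sqrt N}{\epsilon^2}+\frac{(n_1N\alpha)^{1/3}}{\epsilon^{4/3}}\right).\tag{1}$$
The first term remains even when $\alpha=0$. However, their lower bound takes $\hat p$ to be uniform. It says nothing about an analyst whose prior information indicates a dependence, and who needs to confirm it on new data.

For identity testing, the corresponding question has a simple answer. If every distribution consistent with the prediction is $\gamma$-far from the null, then $O(1/\gamma^2)$ samples suffice [AIRS24]. The reason is a separating hyperplane, so the same bound holds for any convex measure of prediction error. For independence there is no such hyperplane, because the convex hull of the product distributions is the whole simplex.

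We settle the question for independence. (i) We give a tester that improves exponentially on (1) in its dependence on the domain, whenever the prediction rules out independence. (ii) We give an explicit histogram prediction for which the cost must grow with the domain. (iii) We prove a lower bound that matches the tester for all $d$ and all alphabet sizes.

### 1.1 Problem Statement

Let $\mathcal D=\prod_{i=1}^d[n_i]$, where $d\ge2$ and $n_1\ge\dots\ge n_d\ge2$. Let $\mathcal P$ be the set of product distributions on $\mathcal D$. We write $\|p-q\|$ for total variation distance. The Hellinger distance is given by $h(p,q)^2=1-\sum_z\sqrt{p(z)q(z)}$, and the sum is called the *affinity*.

A *prediction* is a nonempty closed convex set $K$ of distributions on $\mathcal D$. It represents the claim that the unknown distribution lies in $K$. Its distances from independence are
$$\Delta(K)=\min_{p\in K,\,q\in\mathcal P}\|p-q\|,\qquad h(K)=\min_{p\in K,\,q\in\mathcal P}h(p,q).$$

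**Definition 1 (Augmented independence tester).** A $(K,\epsilon)$-*tester* knows $K$, draws samples from $p$, and outputs ACCEPT, REJECT or INACCURATE INFORMATION. Each of the following must have probability at most $0.05$:

- REJECT, when $p\in\mathcal P$;
- ACCEPT, when $p$ has total variation distance at least $\epsilon$ from $\mathcal P$;
- INACCURATE INFORMATION, when $p\in K$.

For the ball $K=\{p:\|p-\hat p\|\le\alpha\}$, this is the definition of [AAS26] with $\delta=0.1$. Other examples are the mixtures of several predicted distributions, and balls defined by a class of distinguishers [BDF26]. A *histogram prediction* partitions $\mathcal D$ into bins and consists of all $p$ that give each bin the same mass as $\hat p$ does. It is the model of [AAS26] with $\alpha=0$, when the error is measured after binning.

### 1.2 Our Main Result

Put
$$R(s)=\sum_{i=2}^d\ln\left(1+\frac{n_i}{s}\right),$$
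and let $k^*(\gamma)$ be the unique positive solution of
$$k\gamma^2=1+R(k).$$
The largest alphabet does not appear in this equation.

**Theorem 1 (Summary of Theorems 2 and 4).** *There is an absolute constant $\gamma_0>0$ such that the following holds for every domain and all $0<\epsilon\le\gamma\le\gamma_0$. The sample complexity of $(K,\epsilon)$-testing, in the worst case over predictions with $\Delta(K)\ge\gamma$, is $\Theta(k^*(\gamma))$. The implied constants are absolute.*

Fact 5 gives the following special cases.

| Domain | Order of $k^*(\gamma)$ |
|---|---|
| $[n]\times[m]$, $n\ge m$ | $\log(2+m\gamma^2)/\gamma^2$ |
| $\{0,1\}^d$ | $1/\gamma^2+\sqrt d/\gamma$ |
| $[n]^d$ | $\big(1+d\log(1+\gamma\sqrt{n/d})\big)/\gamma^2$ |

For comparison, learning the last $d-1$ marginals in order to make the null convex costs $O(\sum_{i\ge2}n_i/\gamma^2)$ samples.

Our upper bound holds for every $\epsilon$, and it needs only a Hellinger separation. In the model of [AAS26], if $\hat p$ is $(\alpha+\gamma)$-far from independence, it replaces (1) by $O(k^*(\gamma))$. For constant $\gamma$, this reduces $\sqrt{nm}$ to $\log m$ and $2^{d/2}$ to $\sqrt d$.

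Theorem 3 shows that histogram predictions already attain the bound in Hellinger distance when $d$ is bounded, and on $[n]^d$ when $n\gamma^2\ge d^{22}$. For small constant $\gamma$ they also attain it in total variation distance.

**Remark (Individual predictions).** Theorem 1 is a worst case over convex predictions. We do not claim that total variation balls attain it. For any single $K$ with $\Delta(K)\ge\epsilon$, including such a ball, Facts 1 and 3 give the two-point lower bound $\Omega(h(K)^{-2})$. So on $[n]\times[m]$ our tester is within a factor $O(\log(2+m\,h(K)^2))$ of optimal for every such prediction.

### 1.3 Technical Overview

#### 1.3.1 Background: Tests Between Convex Sets

Two convex sets of distributions at Hellinger distance $\gamma$ can be distinguished with $O(1/\gamma^2)$ samples [LC73, Bir84, GJN15]. The test multiplies the values of one positive function over the samples. We call this function a *witness*. The set $\mathcal P$ becomes convex once all marginals but the first are fixed, so every guess for those marginals has a witness.

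#### 1.3.2 Overview of our Results

**Upper bound.** The tester keeps a guess for the marginals, scores each sample with the current witness, and then updates the guess. Under independence, the expected score equals the expected decrease in the Kullback–Leibler error of the guess. The initial expected error is at most $R(s)$ after $s$ preliminary samples. Under the prediction, the score instead grows at rate $\Omega(\gamma^2)$. Balancing these quantities gives $k^*$.

**Lower bound for histograms.** The histogram demands that two random vectors be orthogonal. For a product distribution, it also demands one more bit of entropy than orthogonality allows. A dependent distribution can supply that bit through a correlation determined by a hidden matrix. The correlation is invisible until the samples contain a linear relation.

**Lower bound for every domain.** We construct many products $a_t\times b_t$ and one bounded function that is noticeably larger on $a_t\times b_t$ than on $a_t\times b_{t'}$ for $t'\ne t$. Every mixture that is not concentrated on one index is then far from independent. We perturb each product with random signs, which makes the concentrated mixtures far from independent too. The family is so large that the perturbations average out in a small sample.

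### 1.4 Related Works

**Independence testing.** Sublinear testers originate in [BFF+01], and the optimal rates without predictions are due to [ADK15, DK16]. Tomamichel and Hayashi [TH18] test one known distribution against all products and find asymptotic error exponents for fixed alphabets. Our bounds are uniform in the domain and allow a convex set of alternatives. Sequential independence tests based on betting appear in [PBKR23].

**Augmented testing.** The closest works are [AIRS24], which introduced the model and the gap-dependent bound for identity testing, and [AAS26]. Dependence can also be verified with the help of an interactive prover [CPS+26]. A prediction, by contrast, is fixed before any samples are drawn.

**Techniques.** Our update is a coordinatewise form of the multiplicative update of [CMS07]. The histogram example uses the inner-product bound of [CG88]. The general lower bound uses random-sign perturbations [Pan08], soft covering [Wyn75] and complex Riesz products [SZ47]. Its two building blocks are related to Forrelation [Aar10] and to lower bounds on the cover number of a matrix [ALS14].

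## 2 Upper Bounds for Convex Predictions

Write a point of $\mathcal D$ as $(x,y)$, where $x$ is the first coordinate. Standard facts are collected in Appendix A.

**Lemma 1.** *Let $0<\gamma<1$ and $h(K)\ge\gamma$. For every distribution $b$ on the last $d-1$ coordinates, there is a function $F:\mathcal D\to[1/2,\infty)$ such that*
$$\mathbb E_{y\sim b}F(x,y)=1\ \text{ for all }x,\qquad \mathbb E_p[1/F]\le1-\gamma^2/2\ \text{ for all }p\in K.$$

*Proof.* The expression $\mathbb E_{a\times b}\phi+\mathbb E_p[1/\phi]$ is convex in the positive function $\phi$. It is affine in $(a,p)$, which ranges over a compact convex set. Its infimum over $\phi$ is twice the affinity of $a\times b$ and $p$, which is at most $2(1-\gamma^2)<2\sqrt{1-\gamma^2}$.

By the minimax theorem, some $\phi$ satisfies $A+B\le2\sqrt{1-\gamma^2}$, where
$$A=\max_x\mathbb E_{y\sim b}\phi(x,y),\qquad B=\max_{p\in K}\mathbb E_p[1/\phi].$$
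Hence $AB\le1-\gamma^2$. Let $\psi(x,y)=\phi(x,y)/\mathbb E_{y'\sim b}\phi(x,y')$. Then $\mathbb E_p[1/\psi]\le AB$ for all $p\in K$. Take $F=(1+\psi)/2$ and use $1/F\le(1+1/\psi)/2$. ∎

**Algorithm 1: Tester for a prediction with $h(K)\ge\gamma$.**

1. Set $s=\lceil k^*(\gamma)\rceil$, $L=20(R(s)+5)$, $T=\lceil2(L+4)/\gamma^2\rceil$ and $S=0$.
2. Draw $s$ samples. Let $N_{i,j}$ count those whose $i$th coordinate is $j$. For $i\ge2$, set $b_i(j)=(N_{i,j}+1)/(s+n_i)$.
3. Repeat $T$ times:
   - Let $F$ be the witness of Lemma 1 for $b=b_2\times\dots\times b_d$. Let $F_i(z_1,\dots,z_i)$ be its average over the coordinates after $i$, under $b$. Thus $F_1=1$ and $F_d=F$.
   - Draw a sample $Z$ and add $\ln F(Z)$ to $S$.
   - For all $i\ge2$ and $j\in[n_i]$, set
   $$b_i(j)\leftarrow b_i(j)\,\frac{F_i(Z_1,\dots,Z_{i-1},j)}{F_{i-1}(Z_1,\dots,Z_{i-1})}.$$
   - If $S\ge L$, return REJECT. If $S\le-4$, return INACCURATE INFORMATION.
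4. Return INACCURATE INFORMATION.

**Theorem 2.** *Let $0<\gamma<1$ and $h(K)\ge\gamma$. For every $\epsilon$, Algorithm 1 is a $(K,\epsilon)$-tester with sample complexity $O(k^*(\gamma))$.*

*Proof.* **Correctness.** The algorithm never accepts. The denominator in the update is the $b_i$-average of the numerator, so each $b_i$ remains a strictly positive distribution. Let $\tau\le T$ be the last round executed.

Suppose the samples come from a product $q$. Put $D=\sum_{i\ge2}\mathrm{KL}(q_i\,\|\,b_i)$, and let $D'$ be its value after one more round. Condition on the past. Since $Z_i$ has law $q_i$ and is independent of $Z_{<i}$,
$$\mathbb E[D-D']=\sum_{i\ge2}\mathbb E\sum_jq_i(j)\ln\frac{F_i(Z_{<i},j)}{F_{i-1}(Z_{<i})}=\sum_{i\ge2}\mathbb E\ln\frac{F_i(Z_{\le i})}{F_{i-1}(Z_{<i})}=\mathbb E\ln F(Z).$$
Therefore $S+D$ is a martingale. Since $D\ge0$, optional stopping and Fact 4 give $\mathbb ES_\tau\le R(s)$. Also $S_\tau\ge-4-\ln2>-5$. By Markov's inequality,
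$$\Pr[\text{REJECT}]\le\frac{R(s)+5}{L+5}\le0.05.$$

Now suppose $p\in K$. By Lemma 1, $e^{-S_t}(1-\gamma^2/2)^{-t}$ is a nonnegative supermartingale that starts at $1$. If the output is INACCURATE INFORMATION, then either $S_\tau\le-4$, or $\tau=T$ and $S_T<L$. In both cases the supermartingale is at least $e^4$ at time $\tau$. This has probability at most $e^{-4}<0.05$.

**Sample complexity.** We have $1+R(s)\le k^*(\gamma)\gamma^2$, so $s+T=O(k^*(\gamma))$. ∎

Since $h(K)\ge\Delta(K)/\sqrt2$, Fact 5 now gives the upper bound in Theorem 1.

## 3 Lower Bounds for Histogram Predictions

Our constructions may use only part of an alphabet, and they set unused coordinates to a constant. This loses nothing. Mapping each alphabet onto the part used, while fixing that part, sends products to products and does not increase distances. For histograms, we compose the bin map with this map.

**Theorem 3.** *Let $J,r,\ell$ be positive integers with $J\le\min(d/2,\,r,\,e^{\ell/10})$ and $n_{2J}\ge3r8^\ell$. There is an explicit histogram prediction $K$ with*
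$$\Delta(K)\ge h(K)^2\ge10^{-5}J/r$$
*such that, for $\epsilon\le10^{-5}J/r$, every $(K,\epsilon)$-tester needs more than $r\ell/10$ samples.*

The choice $J=r=1$ gives a constant gap and the bound $\Omega(\log n_2)$. For a small Hellinger gap $\gamma$, take $r=\lfloor10^{-5}J/\gamma^2\rfloor$ and $\ell=\lfloor\log_8(n_{2J}/3r)\rfloor$. With $J=1$ this gives $\Omega(k^*(\gamma))$ for bounded $d$. If $\ell<1$, the one-point prediction of Section 4.1 suffices instead. With $J=\lfloor d/2\rfloor$ it gives $\Omega(k^*(\gamma))$ on $[n]^d$ when $n\gamma^2\ge d^{22}$.

### 3.1 The Basic Histogram

The two variables take values
$$x=(z,z',\tilde z,u)\in(\mathbb F_2^\ell)^3\times\mathbb Z_3,\qquad y=(w,w',v)\in(\mathbb F_2^\ell)^2\times\mathbb Z_3.$$
Define
$$e=u+v,\qquad\iota=w\cdot z'+w'\cdot z,\qquad o=\begin{cases}(z,\tilde z,z'_1)&\text{if }e=2,\\(\tilde z,z,e)&\text{if }e\in\{0,1\}.\end{cases}$$
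The bin of $(x,y)$ is $(w,v,o,\iota)$. The predicted histogram $\mu_0$ makes $(w,v,o)$ uniform and sets $\iota=0$.

**Lemma 2.** *The histogram of every product $a\times b$ has total variation distance at least $1/140$ from $\mu_0$.*

*Proof.* Let $\eta$ be this distance. Change $b$ by at most $\eta$ so that $(w,v)$ is uniform. The histogram is now within $2\eta$ of $\mu_0$, and $e$ is uniform and independent of $x$.

Let $\nu$ be the law of $(z,\tilde z,z_1')$ minus the uniform law. Let $\Phi$ be the Markov kernel that swaps the first two entries and replaces the third by a fresh fair bit. The law of $o$ minus the uniform law is $\zeta=(\nu+2\Phi\nu)/3$, and $\|\zeta\|\le2\eta$. Since $\Phi^3=\Phi$,
$$\nu=3\zeta+2\Phi\zeta-4\Phi^2\zeta,$$
so $\|\nu\|\le18\eta$. Change $a$ by at most $18\eta$ so that $(z,z_1')$ is uniform. After both changes, $\Pr[\iota=1]\le20\eta$.

The laws of $(z,z')$ and $(w',w)$ now have squared $\ell_2$-norms at most $2^{-\ell-1}$ and $2^{-\ell}$. The matrix $(-1)^\iota$ is a Hadamard matrix with operator norm $2^\ell$. Hence $\mathbb E(-1)^\iota\le2^{-1/2}$, which gives $\Pr[\iota=1]>1/7$. ∎

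Dependent distributions can match $\mu_0$ exactly. Fix $B\in\mathbb F_2^{\ell\times\ell}$. Draw $z,\tilde z,w,v$ uniformly and independently, and set $z'=Bz$ and $w'=B^{\mathsf T}w$. Then $\iota=0$. Put $\beta=(B\tilde z)_1$ and $u=e-v$, where $e$ is drawn in one of two ways.

- Under $q_B$, it is uniform and independent of everything else. Then $q_B$ is a product.
- Under $p_B$, it equals $2$, $\beta$ or $1-\beta$ with probabilities $1/3$, $1/6$ and $1/2$.

Under $p_B$, the variable $o$ is independent of $(w,v)$. A value $(o_1,o_2,t)$ has probability $4^{-\ell}(1/3+1/6)$ if $t=(Bo_1)_1$, and $4^{-\ell}/2$ otherwise. So $p_B$ has histogram $\mu_0$.

### 3.2 Proof of Theorem 3

Attach a label in $[r]$ to each variable. The bin of $((i,x),(i',y))$ records $(i,i')$. When $i=i'$, it also records the basic bin of $(x,y)$. The histogram $\mu_1$ has uniform labels, and follows $\mu_0$ when they agree. We use this construction on $J$ disjoint pairs of coordinates. Let $K$ consist of the distributions whose joint histogram is $\mu_1^{\otimes J}$.

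**Distance from independence.** Put $\eta_0=1/(2\cdot140^2)$. Consider a product distribution on one pair, with label marginals $\sigma$ and $\sigma'$. It remains a product after conditioning on the labels. By Lemma 2 and Fact 1, the affinity of its histogram with $\mu_1$ is at most
$$\frac1r\sqrt\sigma^{\,\mathsf T}(\mathbf 1\mathbf 1^{\mathsf T}-\eta_0I)\sqrt{\sigma'}\le1-\frac{\eta_0}r.$$
Affinities multiply over the $J$ pairs, and binning cannot increase Hellinger distance. Therefore
$$h(K)^2\ge1-(1-\eta_0/r)^J\ge\frac{\eta_0J}{2r}\ge10^{-5}J/r.$$

**Indistinguishability.** Treat the pairs independently. For each pair, draw independent uniform matrices $B_1,\dots,B_r$, which are shared by all samples. A sample has uniform labels $(i,i')$ and uses $z'=B_iz$ and $w'=B_{i'}^{\mathsf T}w$. In the first experiment, $e$ is always uniform, so the distribution is a product. In the second, $e$ follows the rule for $p_{B_i}$ when $i=i'$ and is uniform otherwise. That distribution lies in $K$.

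Draw $k\le r\ell/10$ samples and consider one pair. Call the labels and the values $z,z',\tilde z,w,w',v$ the *common data*. They have the same law in both experiments. A sample $t$ with labels $(i,i)$ is *safe* if both of the following hold:

- $\tilde z_t$ is outside the span of all the other vectors $z,\tilde z$ that have first label $i$;
- the first unit vector is outside the span of the vectors $w$ that have second label $i$.

For a safe sample, choose $f$ orthogonal to the first span with $f\cdot\tilde z_t=1$. Choose $g$ orthogonal to the second span with $g_1=1$. The map $B_i\mapsto B_i+gf^{\mathsf T}$ preserves the common data. It flips $\beta_t$ and no other bit $\beta_{t'}$.

So if all samples with equal labels are safe, their bits $\beta_t$ are independent and fair given the common data. The values $e_t$ are then independent and uniform in both experiments.

Fix a sample with labels $(i,i)$. Suppose that $A$ other samples have first label $i$, and $A'$ have second label $i$. The sample is unsafe with probability at most $2^{2A+1-\ell}+2^{A'+1-\ell}$. Both counts are $\mathrm{Bin}(k-1,1/r)$, and $\mathbb E4^A\le e^{3k/r}$. By a union bound over samples and pairs, the distance between the experiments is at most
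$$J\cdot\frac kr\cdot4e^{3k/r}2^{-\ell}\le0.4\,\ell e^{-0.29\ell}<0.51.$$
Fact 3 completes the proof. ∎

## 4 Lower Bounds for Every Domain

**Theorem 4.** *There is an absolute constant $\gamma_0>0$ with the following property. For every domain and every $0<\gamma\le\gamma_0$, there is a polytope $K$ with $\Delta(K)\ge\gamma$ such that every $(K,\epsilon)$-tester with $\epsilon\le\gamma$ needs $\Omega(k^*(\gamma))$ samples.*

*Proof.* For every sufficiently small $\Gamma$, we construct $K$ with $\Delta(K)=\Omega(\Gamma)$ that needs $\Omega(k^*(\Gamma))$ samples whenever $\epsilon\le\Delta(K)$. Taking $\Gamma$ to be a large constant multiple of $\gamma$ then proves the theorem, by Fact 5.

Set $s=\lfloor k^*(\Gamma)\rfloor$ and $\kappa=s\Gamma^2$. Then $\kappa\le1+R(s)$, and $s$ is large because $\Gamma$ is small. Let $C_0$ be a sufficiently large absolute constant.

### 4.1 Case 1: $\kappa\le C_0$

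Let $K=\{p\}$, where $p$ is the $2\times2$ table with diagonal entries $(1+6\Gamma)/4$ and off-diagonal entries $(1-6\Gamma)/4$. Fact 2 gives $\Delta(K)\ge\Gamma$. The squared Hellinger distance from $p$ to the uniform table is $O(\Gamma^2)$. By Facts 1 and 3, a tester needs $\Omega(\Gamma^{-2})=\Omega(s)$ samples.

### 4.2 Case 2: $\kappa>C_0$

We view the domain as $\mathcal X\times\mathcal Y$, where $\mathcal X$ collects the odd coordinates and $\mathcal Y$ the even ones. Write $W(a,b)=\mathbb E_{a\times b}W$. The following lemma is proved in Appendix B.

**Lemma 3.** *There is an absolute constant $c>0$ such that, if $C_0$ is large enough and $\Gamma$ is small enough, the following holds after restricting the alphabets. There are a number $\Lambda\in[c\kappa,\kappa]$, a function $W:\mathcal X\times\mathcal Y\to[-1,1]$, and a random pair $(a,b)$ of product distributions on $\mathcal X$ and $\mathcal Y$ such that, with $G=\sqrt{\Lambda/s}$:*

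1. *$W(a,b)\ge G/24$ always;*
2. *$\Pr[W(a,b')>G/48]\le\exp(-10^{-5}s\Lambda)$, where $(a',b')$ is an independent copy;*
3. *$\|a\|_\infty,\|b\|_\infty\le1/s$ and $|\mathcal X|\,\|a\|_2^2,\ |\mathcal Y|\,\|b\|_2^2\le e^\Lambda$ always.*

Note that $G=\Theta(\Gamma)$, and that we can make $\Lambda$ as large as needed through $C_0$.

**Perturbing a product.** Let $q=a\times b$. Sort $\mathcal X$ by decreasing mass under $a$ and pair consecutive elements, possibly leaving the last one unpaired. Do the same for $\mathcal Y$ and $b$. A pair of rows and a pair of columns form a *cell* $C$. Let $m_C$ be the smallest entry of $q$ in $C$. Form $p$ by adding
$$\pm m_C\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$
to each cell, with independent fair signs. Then $p$ is a distribution with marginals $a$ and $b$, and $p\le2q$.

The smaller masses in the row pairs sum to at least $(1-\|a\|_\infty)/2$, and likewise for the columns. Hence
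$$\|p-q\|=2\sum_Cm_C\ge\tfrac12(1-1/s)^2\ge0.45.$$
By Fact 2, $p$ is $0.15$-far from $\mathcal P$.

The perturbation hardly changes the mean of $W$. Since $m_C\le s^{-2}$ and $\sum_C4m_C\le1$,
$$\mathbb E\big(\mathbb E_pW-W(a,b)\big)^2\le16\sum_Cm_C^2\le4/s^2.\tag{2}$$

Let $k=\lfloor10^{-6}s\rfloor$, $P=\mathbb E\,p^{\otimes k}$ and $Q=\mathbb E\,q^{\otimes k}$. Given $(a,b)$, the average of $p^{\otimes k}$ over the signs equals $q^{\otimes k}$ on every sequence that hits no cell twice. Each cell has mass at most $4/s^2$, so
$$\|P-Q\|\le2k^2/s^2<0.01.\tag{3}$$

**Choosing the prediction.** Draw $T=\lceil\exp(5\cdot10^{-6}s\Lambda)\rceil$ independent triples $(a_t,b_t,p_t)$. By Lemma 3, $|\mathcal X||\mathcal Y|\,\|p_t\|_2^2\le4e^{2\Lambda}\le e^{3\Lambda}$. The Cauchy–Schwarz inequality gives
$$\mathbb E\left\|\frac1T\sum_tp_t^{\otimes k}-P\right\|\le\sqrt{e^{3k\Lambda}/T}\le\exp(-10^{-6}s\Lambda).\tag{4}$$

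Call $t$ *bad* if $|\mathbb E_{p_t}W-W(a_t,b_t)|>G/1000$, or if $W(a_t,b_{t'})>G/48$ for some $t'\ne t$. By (2) and Lemma 3, the expected fraction of bad indices is at most
$$\frac{4\cdot10^6}{s\Lambda}+T\exp(-10^{-5}s\Lambda).$$
Since $s\Lambda$ is large, we can fix an outcome in which the bad fraction and the distance in (4) sum to at most $0.1$. Let $K$ be the convex hull of the $p_t$ with $t$ not bad.

By (3), the uniform mixture of $p_t^{\otimes k}$ over these indices is within $0.11$ of $Q$.

**Distance from independence.** Take any $p=\sum_t\nu_tp_t\in K$, and let $\omega=\sum_{t\ne t'}\nu_t\nu_{t'}=1-\sum_t\nu_t^2$.

If $\omega\le0.1$, then some $\nu_t\ge0.9$. So $p$ is within $0.1$ of $p_t$, and is $0.05$-far from $\mathcal P$.

Suppose $\omega>0.1$. The marginals of $p$ are $\bar a=\sum_t\nu_ta_t$ and $\bar b=\sum_t\nu_tb_t$, and
$$\mathbb E_pW-W(\bar a,\bar b)\ge\sum_{t\ne t'}\nu_t\nu_{t'}\big(W(a_t,b_t)-W(a_t,b_{t'})\big)-\frac G{1000}\ge\frac{\omega G}{48}-\frac G{1000}\ge\frac G{1000}.$$
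Thus $\|p-\bar a\times\bar b\|\ge G/2000$. By Fact 2, $p$ is $G/6000$-far from $\mathcal P$.

We conclude that $\Delta(K)=\Omega(\Gamma)$. By Fact 3, a tester needs more than $k=\Omega(k^*(\Gamma))$ samples. ∎

## References

- [AAS26] M. Aliakbarpour, A. Azizi, R. Stevens. Optimal prediction-augmented algorithms for testing independence of distributions. arXiv:2603.04635, 2026.
- [Aar10] S. Aaronson. BQP and the polynomial hierarchy. STOC, 2010.
- [ADK15] J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. NeurIPS, 2015.
- [AIRS24] M. Aliakbarpour, P. Indyk, R. Rubinfeld, S. Silwal. Optimal algorithms for augmented testing of discrete distributions. NeurIPS, 2024.
- [ALS14] N. Alon, T. Lee, A. Shraibman. The cover number of a matrix and its algorithmic applications. APPROX/RANDOM, 2014.
- [BDF26] M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
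- [BFF+01] T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, P. White. Testing random variables for independence and identity. FOCS, 2001.
- [Bir84] L. Birgé. Sur un théorème de minimax et son application aux tests. Probab. Math. Statist., 1984.
- [CG88] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
- [CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- [CPS+26] C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan, Q. Yang. Verification of statistical properties: redefining the possible. arXiv:2611.26951, 2026.
- [DK16] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.
- [GJN15] A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. Electron. J. Stat., 2015.
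- [LC73] L. Le Cam. Convergence of estimates under dimensionality restrictions. Ann. Statist., 1973.
- [Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
- [PBKR23] A. Podkopaev, P. Blöbaum, S. Kasiviswanathan, A. Ramdas. Sequential kernelized independence testing. ICML, 2023.
- [SZ47] R. Salem, A. Zygmund. On lacunary trigonometric series. Proc. Natl. Acad. Sci., 1947.
- [TH18] M. Tomamichel, M. Hayashi. Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions. IEEE Trans. Inf. Theory, 2018.
- [Wyn75] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

## Appendix A: Background Results

**Fact 1.** We have $h(p,q)^2\le\|p-q\|\le\sqrt2\,h(p,q)$. Neither distance increases under a map of the domain. Affinities multiply over products, so $\|p^{\otimes k}-q^{\otimes k}\|\le\sqrt{2k}\,h(p,q)$.

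**Fact 2 ([BFF+01]).** If $p$ on $\mathcal X\times\mathcal Y$ has marginals $a$ and $b$, then $\|p-a\times b\|\le3\|p-q\|$ for every product $q$.

**Fact 3.** Suppose $\Delta(K)\ge\epsilon$. Let $P$ be a mixture of laws $p^{\otimes k}$ with $p\in K$, and let $Q$ be a mixture of laws $q^{\otimes k}$ with $q\in\mathcal P$. If $\|P-Q\|<0.85$, then no $(K,\epsilon)$-tester uses at most $k$ samples.

*Proof.* Such a tester would reject with probability at least $0.9$ under $P$, and at most $0.05$ under $Q$. ∎

**Fact 4 (The standard add-one estimate).** Let $N_j$ be the counts of $s$ samples from $q$ on $[n]$, and let $b(j)=(N_j+1)/(s+n)$. Then $\mathbb E\,\mathrm{KL}(q\,\|\,b)\le\ln(1+n/s)$.

*Proof.* Jensen's inequality bounds the left side by $\ln\sum_jq(j)^2\,\mathbb E[1/b(j)]$. Now use $\mathbb E[1/(N_j+1)]\le1/((s+1)q(j))$. ∎

**Fact 5.** For $C\ge1$, we have $k^*(\gamma)\le C^2k^*(C\gamma)$. If $n_2=\dots=n_d=n$, then
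$$k^*(\gamma)=\Theta\Big(\gamma^{-2}\big(1+d\ln(1+\gamma\sqrt{n/d})\big)\Big).$$

*Proof.* The first claim holds because $R$ is decreasing. For the second, $k^*$ is within a factor $2$ of $\max(\gamma^{-2},s_0)$, where $s_0\gamma^2=R(s_0)$. Put $x=s_0\gamma^2/(d-1)$ and $A=n\gamma^2/(d-1)$. Then $x(e^x-1)=A$, so $\ln(1+\sqrt A)\le x\le2\ln(1+\sqrt A)$. ∎

## Appendix B: Proof of Lemma 3

Fix a large absolute integer $w_0$, and then take $C_0$ large in terms of $w_0$. Pair coordinate $2j-1$ with coordinate $2j$, and put $m_j=n_{2j}$. Since the alphabet sizes are nonincreasing,
$$\sum_j\ln(1+m_j/s)\ge R(s)/2\ge\kappa/4.$$
Call pair $j$ *small* if $m_j<w_0s$, and *large* otherwise. One class contributes at least $\kappa/8$ to this sum. We use only pairs from that class.

### B.1 Combining the Pairs

For each pair used, we will define a number $\lambda_j>0$, a sign matrix $M_j$, and random distributions $a_j,b_j$ on its two coordinates. Different pairs are independent. The matrices may be random, in which case $(a',b')$ denotes an independent copy given the matrices. Set
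$$\Lambda=\sum_j\lambda_j,\qquad t_j=\sqrt{\lambda_j/\Lambda},\qquad a=\prod_ja_j,\qquad b=\prod_jb_j,$$
$$W(x,y)=\tfrac12\operatorname{Im}\prod_j\big(1+\sqrt{-1}\,t_jM_j(x_j,y_j)\big).$$
Since $\sum_jt_j^2=1$, we have $|W|\le\sqrt e/2<1$. Define
$$V(a,b)=\sum_jt_jM_j(a_j,b_j),\qquad U(a,b)=\sum_jt_j|M_j(a_j,b_j)|.$$
The expectation of the product in $W$ factors over $j$. Expanding it gives
$$|2W(a,b)-V(a,b)|\le\sinh U-U\le U^3\quad\text{when }U=U(a,b)\le1.\tag{5}$$
The same holds with $b'$ in place of $b$.

Below we verify that $\Lambda\in[c\kappa,\kappa]$, that item 3 of the lemma holds, and that
$$\Pr[V(a,b)\ge G/11\text{ and }U(a,b)\le10G]\ge1/2,\tag{6}$$
$$\Pr[V(a,b')>0.03G\text{ or }U(a,b')>G]\le\exp(-10^{-4}s\Lambda).\tag{7}$$

These claims suffice. With probability at least $1/3$ over the matrices, the event in (6) has conditional probability at least $1/4$. With probability at least $3/4$, the event in (7) has conditional probability at most four times the stated bound. Fix matrices with both properties, and condition the law of $(a,b)$ on the event in (6). The event in (7) now has probability at most
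$$64\exp(-10^{-4}s\Lambda)\le\exp(-10^{-5}s\Lambda).$$
Since $G\le\Gamma$ is small, $G/11-1000G^3\ge G/12$ and $0.03G+G^3\le G/24$. Items 1 and 2 follow from (5).

### B.2 Small Pairs

Let $r_j$ be the largest power of two that is at most $\min(m_j/2,s/4)$, and put $\lambda_j=r_j/s\le1/4$. Then $r_j\ge m_j/(8w_0)$, so $\sum_j\lambda_j\ge\kappa/(64w_0)$. Discard pairs while this sum exceeds $\kappa$. We obtain $\Lambda\in[\kappa/(64w_0),\kappa]$ and $\sum_jr_j=s\Lambda$.

Both coordinates use the alphabet $[r_j]\times\{\pm1\}$. Let $H_j$ be a Hadamard matrix of order $r_j$, so that $O_j=H_j/\sqrt{r_j}$ is orthogonal. Draw $\theta_j\in\{\pm1\}^{r_j}$ uniformly, and let $\xi_j=\operatorname{sign}(O_j\theta_j)$, with $\operatorname{sign}(0)=1$. Define
$$a_j(i,u)=\frac{1+\sqrt{\lambda_j}\,u\,\xi_j(i)}{2r_j},\qquad b_j(i',v)=\frac{1+\sqrt{\lambda_j}\,v\,\theta_j(i')}{2r_j},$$
and $M_j((i,u),(i',v))=uv\,H_j(i,i')$. Direct calculation gives
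$$t_jM_j(a_j,b_j')=\frac G{s\Lambda}\,\xi_j^{\mathsf T}O_j\theta_j',$$
and the same identity holds without primes. Since $|\xi_j^{\mathsf T}O_j\theta'_j|\le r_j$, we always have $U\le G$.

For (6), note that $\xi_j^{\mathsf T}O_j\theta_j=\|O_j\theta_j\|_1$. By Khintchine's inequality, its mean is at least $r_j/\sqrt3$. Thus $\mathbb EV(a,b)\ge G/\sqrt3$, and $V\le G$ gives (6).

For (7), condition on $a$. Then $\sum_j\xi_j^{\mathsf T}O_j\theta_j'$ is a weighted sum of independent signs whose squared weights sum to $s\Lambda$. By Hoeffding's inequality, it exceeds $0.03s\Lambda$ with probability at most $\exp(-0.00045s\Lambda)$.

For item 3, we have $2r_j\|a_j\|_2^2=1+\lambda_j$. Also
$$\|a\|_\infty^{-1}\ge\prod_j\frac{4r_j}3\ge\prod_j\left(1+\frac{r_j}3\right)\ge\frac{s\Lambda}3\ge s.$$
The same bounds hold for $b$.

### B.3 Large Pairs

Let $w_j=\lfloor\min(m_j/s,e^{\kappa/2})\rfloor\ge w_0$ and $\lambda_j=\ln w_j$. Then
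$$\tfrac12\min\big(\ln(1+m_j/s),\,\kappa/2\big)\le\lambda_j\le\kappa/2.$$
Discarding pairs as before gives $\Lambda\in[\kappa/16,\kappa]$.

We describe one pair and drop the index $j$. Both coordinates use the alphabet $[s]\times[w]$, and $M$ has independent fair signs as entries. Draw $\theta\in[w]^s$ uniformly. For each $i\in[s]$, let $\xi(i)$ be the first $u\in[w]$ that maximizes
$$\sum_{i'=1}^sM\big((i,u),(i',\theta(i'))\big).$$
Let $a$ be uniform on the points $(i,\xi(i))$, and let $b$ be uniform on the points $(i',\theta(i'))$. Then $\|a\|_\infty=1/s$ and $sw\|a\|_2^2=e^\lambda$, and likewise for $b$. This proves item 3.

**Proof of (6).** Let $S$ be a sum of $s$ independent signs, and let $Y$ be the maximum of $w$ independent copies of $S$. Then $s^2M(a,b)$ is a sum of $s$ independent copies of $Y$. Since $\mathbb Ee^{S^2/(4s)}\le\sqrt2$, Jensen's inequality gives
$$\mathbb EY^2\le4s\ln(\sqrt2w)\le5s\lambda.$$

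For a lower bound, split the $s$ signs into $g=\lfloor\lambda/4\rfloor\in[\lambda/8,s]$ groups, each of size at least $s/(2g)$. By the Paley–Zygmund inequality, a group of size $n$ has sum at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. Hence $\Pr[S\ge\sqrt{s\lambda}/8]\ge w^{-3/4}$, and
$$\Pr[Y<\sqrt{s\lambda}/8]\le\delta:=\exp(-w^{1/4}).$$
By Cauchy–Schwarz, and because $w_0$ is large,
$$\mathbb EY\ge(1-\delta)\sqrt{s\lambda}/8-\sqrt{5s\lambda\delta}\ge\sqrt{s\lambda}/10.$$

Now sum over the pairs, using $\sum_jt_j\sqrt{\lambda_j/s}=G$. We get
$$\mathbb EV(a,b)\ge G/10,\qquad\operatorname{Var}V(a,b)\le5G^2/s,\qquad\mathbb EU(a,b)\le\sqrt5\,G.$$
Since $s$ is large, Chebyshev's and Markov's inequalities give (6).

**Proof of (7).** Return to one pair. Condition on $\theta$ and $\theta'$, and let $I$ be the set of positions where they agree. Write
$$\Sigma:=s^2M(a,b')=\sum_{i=1}^s(A_i+B_i).$$
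Here $A_i$ sums the entries $M((i,\xi(i)),(i',\theta'(i')))$ over $i'\in I$, and $B_i$ sums them over $i'\notin I$. Terms with different $i$ are independent. The columns in $B_i$ played no part in choosing $\xi(i)$, so $B_i$ is a sum of fair signs independent of $A_i$.

Let $\rho=1/100$ and $\tau=\pm\rho\sqrt{\lambda/s}$. Then $\mathbb Ee^{\tau B_i}\le e^{\rho^2\lambda/2}$. The variable $A_i$ is one of $w$ sums of $|I|$ fair signs. By Jensen's inequality,
$$\mathbb Ee^{\tau A_i}\le\big(\mathbb Ee^{\tau A_i/\rho^2}\big)^{\rho^2}\le\big(w\,e^{\tau^2|I|/(2\rho^4)}\big)^{\rho^2}=\exp\left(\rho^2\lambda+\frac{\lambda|I|}{2s}\right).$$
Multiply over $i$ and remove the conditioning. Since $|I|\sim\mathrm{Bin}(s,1/w)$, we have $\mathbb Ew^{|I|/2}\le2^s$. Adding the bounds for the two signs of $\tau$ gives, for large $w_0$,
$$\mathbb Ee^{|\tau\Sigma|}\le2^{s+1}e^{3\rho^2s\lambda/2}\le e^{2\rho^2s\lambda}.$$

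The pairs are independent, and $\sum_j|\tau_j\Sigma_j|=\rho s^2G\,U(a,b')$. Since $s^2G^2=s\Lambda$, Markov's inequality yields
$$\Pr[U(a,b')>3\rho G]\le\exp(2\rho^2s\Lambda-3\rho^2s\Lambda)=\exp(-10^{-4}s\Lambda).$$
As $V\le U$, this proves (7) and completes the proof of Lemma 3. ∎
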